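# Distributed Safety Certification That Is Nearly Maximal among Finite-Speed Controllers on Bounded-Degree Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter for a network should reject few learning inputs, and its local problems should not grow with the network. We construct such a distributed model predictive safety certification (DMPSC) scheme for coupled linear systems with measured states, polytopic constraints, and additive and parametric uncertainty. The graph is arbitrary, provided that degrees and local data are bounded. Our benchmark consists of all controllers, including nonlinear ones with memory, that use a fixed number $\ell\ge1$ of communication rounds per sample. The feasible set is robustly invariant, and every certified input has a backup controller in this class. Conversely, an input is certified whenever some controller in the class can back it up under disturbances enlarged by $\varepsilon$. No stabilizing feedback, invariant tube or terminal set is assumed. Certification uses network-wide distributed optimization, with a local problem size that is independent of the number of subsystems and doubly exponential in $1/\varepsilon$. If a linear neighbor feedback is safe at the origin with a fixed margin, a second design certifies $1-\varepsilon$ times the maximal safe set of the class. Its local size is exponential in a power of $1/\varepsilon$, and quasi-polynomial on graphs of polynomial growth. Under the exponential time hypothesis, these three types of growth are unavoidable in the total computation time. Unless P = NP, no polynomial-time scheme gives the same guarantee against centralized controllers.

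## 1. INTRODUCTION

Learning is attractive for power grids, platoons and other networks in which good distributed controllers are hard to design by hand. Since a learned policy may violate constraints, its inputs can be passed through a filter that accepts them only if a safe continuation is known (Wabersich and Zeilinger, 2018). Every harmless input that the filter rejects restricts what can be learned. The size of the certified set therefore matters, as well as its invariance.

Muntwiler et al. (2020) introduced DMPSC for coupled linear systems. Their main theorem states that the feasible set of a distributed tube-based problem is a robustly invariant safe set. It requires a structured stabilizing feedback, an ellipsoidal tube and a terminal set, and it gives no lower bound on the safe set. Indeed, this set can be empty for a chain of 17 stable scalar systems in which every admissible state is safe (Section 5).

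*Contributions:* We strengthen that theorem in three respects.

1. *Weaker hypotheses.* The feedback, the tube and the terminal set are no longer required, and the system matrices may be uncertain.
2. *Near-maximality.* Up to a margin $\varepsilon$, the certified state-input pairs are exactly those that some controller with $\ell\ge1$ communication rounds per sample can keep safe forever.
3. *Uniform local size.* For bounded degrees and local data, the local problem size needed for accuracy $\varepsilon$ does not depend on the number of subsystems. With a linear feedback that has a fixed safety margin, it is quasi-polynomial in $1/\varepsilon$ on chains and grids.

We also prove conditional lower bounds. They show that the types of dependence on $\varepsilon$ in three regimes, and the restriction to distributed competitors, are necessary. The local problems can be very large, and we make no claim about real-time performance.

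*Related Work:* The scheme of Muntwiler et al. (2020) builds on the tubes of Conte et al. (2013) and follows the ellipsoidal filter of Larsen et al. (2017). Leeman et al. (2023) reduce conservatism in the centralized case by optimizing affine feedback online. Amo Alonso et al. (2022) obtain recursive feasibility at size-independent complexity from localized linear responses. Sadraddini and Belta (2017) give sufficient linear programs for distributed invariance. Ohnemus et al. (2026) add recovery from unsafe states for nominal nonlinear networks, given structured terminal barrier functions. To our knowledge, none of these methods has a guarantee relative to all nonlinear distributed controllers.

For centralized systems, Rungger and Tabuada (2017) approximate the maximal robust control invariant set by enlarging the disturbance, and we adopt their notion of margin. Liu and Ozay (2022) prove exponential convergence of backward reachable sets. Our second design adapts their convexity argument to respect communication limits. Both works operate on sets in the full state space. Villanueva and Houska (2026) show that exact verification of control invariance is coNP-complete.

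Our plans combine vertex scenario trees (Scokaert and Mayne, 1998) with the principle that control design is convex when information travels at least as fast as the dynamics (Ho and Chu, 1972; Bamieh and Voulgaris, 2005). Sets with different horizons are also combined by Fiacchini and Alamir (2017), through convex hulls rather than the average used here.

*Structure:* Section 2 defines the problem and the benchmark. Section 3 develops the scheme and proves the main theorem. Section 4 contains the lower bounds, Section 5 gives two examples, and Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbb B$ for the unit ball in any dimension, and $\oplus$ for Minkowski addition. The subsystems $1,\dots,M$ are the vertices of a connected undirected graph with distance $\operatorname{dist}$. The set $\mathcal N_i$ consists of $i$ and its neighbors, and $x_{\mathcal N_i}$ stacks their states. The largest number of vertices in a ball of radius $r$ is $b(r)$.

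### 2.2 Uncertain Distributed Linear Systems

The dynamics are
$$x_i(t+1)=A_{\mathcal N_i}(t)x_{\mathcal N_i}(t)+B_i(t)u_i(t)+w_i(t),\tag{1}$$
where $[A_{\mathcal N_i}(t)\ \ B_i(t)]\in\operatorname{conv}\Theta_i$ and $w_i(t)\in\mathcal W_i$. The set $\Theta_i$ is finite, and $\mathcal W_i$ is compact, convex and contains the origin. The uncertainties vary freely across subsystems and time. Globally, we write $x^+=Ax+Bu+w$. The model of Muntwiler et al. (2020) is the case $|\Theta_i|=1$ with possibly degenerate ellipsoids $\mathcal W_i$.

The constraints $x_{\mathcal N_i}\in\mathcal X_{\mathcal N_i}$ and $u_i\in\mathcal U_i$ are given by polytopes. The corresponding global sets are $\mathcal X$ and $\mathcal U$, and $\mathcal W=\prod_i\mathcal W_i$. We scale the variables so that $\mathcal X_{\mathcal N_i},\mathcal U_i,\mathcal W_i\subseteq\mathbb B$, and let $a\ge1$ bound the norms of the matrices in all $\Theta_i$.

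A class of networks is *bounded* if $a$, the degrees, the local dimensions, the numbers $|\Theta_i|$ and the numbers of local facets are uniformly bounded. Constants in $O(\cdot)$ may depend on these bounds, but never on $M$.

### 2.3 Communication and Distributed Controllers

In period $t$, subsystem $i$ measures $x_i(t)$, exchanges messages with its neighbors, and applies $u_i(t)$. With $\ell\ge1$ rounds of exchange per period, $u_i(t)$ is a function of $t$ and of
$$\{x_j(s):\ 0\le s\le t,\ \operatorname{dist}(i,j)\le\ell(t-s+1)\}.\tag{2}$$
Any family of such functions is an *$\ell$-hop controller*. No regularity is imposed. The value $\ell=\infty$ denotes centralized controllers.

**Definition 2.1.** For $\varepsilon\ge0$, the *$\varepsilon$-perturbed system* is (1) with $\mathcal W_i\oplus\varepsilon\mathbb B$ in place of $\mathcal W_i$. A pair $(x,u)$ belongs to $\mathcal P^\varepsilon_\ell$ if some $\ell$-hop controller keeps this system in $\mathcal X\times\mathcal U$ for all $t\ge0$ and all uncertainties, starting from $x(0)=x$ and $u(0)=u$. The controller may be tailored to the whole pair. The projection of $\mathcal P^\varepsilon_\ell$ onto the state is $\mathcal S^\varepsilon_\ell$.

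Thus $\mathcal S^0_\ell$ is the maximal safe set at communication speed $\ell$, and $\mathcal S^0_\infty$ is the maximal robust control invariant set.

### 2.4 Model Predictive Safety Certification

We use the notion of safety of Wabersich and Zeilinger (2018).

**Definition 2.2.** A set $\mathcal S\subseteq\mathcal X$ is a *safe set* if there is a known backup law, with values in $\mathcal U$, for which the following rule leaves $\mathcal S$ robustly invariant under every learning signal $u_{\mathcal L}$. Apply $u_{\mathcal L}$ if it lies in $\mathcal U$ and all resulting successors lie in $\mathcal S$. Otherwise apply the backup law.

As in Muntwiler et al. (2020), the certification problem is solved by distributed optimization. The limit of $\ell$ rounds concerns the backup controller and its competitors. It does not concern the iterations of the solver.

## 3. NEARLY MAXIMAL DISTRIBUTED SAFETY CERTIFICATION

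We first describe nonlinear backup plans by local tables. We then state the certification problem, give two ways of making it recursively feasible, and collect the guarantees. Throughout, $\ell\ge1$ is an integer and $0<\varepsilon\le1/2$.

### 3.1 Local Backup Plans

For a grid width $\eta>0$, let $\hat{\mathcal W}_i$ be the set of points of $\mathcal W_i\oplus2\eta\mathbb B$ with coordinates in $\eta\mathbb Z$. Each point is a convex combination of the corners of its grid cell, so
$$\mathcal W_i\oplus\eta\mathbb B\subseteq\operatorname{conv}\hat{\mathcal W}_i\subseteq\mathcal W_i\oplus2\eta\mathbb B.\tag{3}$$
A *scenario* of subsystem $i$ is an element $\delta_i=(A_{\mathcal N_i},B_i,w_i)$ of the finite set $\mathcal D_i=\Theta_i\times\hat{\mathcal W}_i$.

**Definition 3.1.** A *$k$-plan* consists of state tables $z_i(t)$ and input tables $v_i(t)$, $0\le t\le k$. They are indexed by the values of the scenarios $\delta_j(s)$ with $0\le s<t$ and
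$$\operatorname{dist}(i,j)\le\ell(t-s-1)\ \text{ for }z_i(t),\qquad \operatorname{dist}(i,j)\le\ell(t-s)\ \text{ for }v_i(t).\tag{4}$$
For all values of the scenarios, with $\delta_i(t)=(A_{\mathcal N_i},B_i,w_i)$, the tables satisfy
$$\begin{aligned}&z_i(t+1)=A_{\mathcal N_i}z_{\mathcal N_i}(t)+B_iv_i(t)+w_i&&(t<k),\\&z_{\mathcal N_i}(t)\in\mathcal X_{\mathcal N_i},\quad v_i(t)\in\mathcal U_i&&(t\le k).\end{aligned}\tag{5}$$
The pair $(z(0),v(0))$ is the *root* of the plan. The set of roots of $k$-plans is $\mathcal Y_k$.

The constraints (5) are linear in the table entries. Hence $\mathcal Y_k$ is a polytope contained in $\mathcal Y_0=\mathcal X\times\mathcal U$. The next lemma shows that the index sets (4) exclude no $\ell$-hop controller.

**Lemma 1.** Under an $\ell$-hop controller with a fixed initial pair, $x_i(t)$ and $u_i(t)$ depend only on the uncertainties whose indices $(j,s)$ are allowed in (4) for $z_i(t)$ and $v_i(t)$, respectively.

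*Proof.* We use induction on $t$, the case $t=0$ being trivial. Suppose the claim holds for the states up to time $t$. An uncertainty at $(h,s')$ can reach $u_i(t)$ only through a state $x_j(s)$ in (2). In that case
$$\operatorname{dist}(i,h)\le\ell(t-s+1)+\ell(s-s'-1)=\ell(t-s').$$
The state $x_i(t+1)$ is determined by $u_i(t)$, the uncertainty at $(i,t)$, and $x_{\mathcal N_i}(t)$. The last of these involves only distances up to $1+\ell(t-s'-1)\le\ell(t-s')$. ∎

Plans extend to uncertainties between the scenarios without loss of locality.

**Lemma 2.** Consider a $k$-plan and points $\delta_i(s)\in\operatorname{conv}\mathcal D_i$. Choose independent random scenarios $\hat\delta_i(s)\in\mathcal D_i$ with means $\delta_i(s)$, and let $(\bar z(t),\bar v(t))$ be the expected table entries. This sequence satisfies (1) with the uncertainties $\delta_i(s)$, and
$$(\bar z(t),\bar v(t))\in\mathcal Y_{k-t}.$$
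Its $i$-th components depend only on the distributions with indices allowed in (4).

*Proof.* The entries at time $t$ are independent of $\hat\delta(t)$. Taking expectations in (5) therefore gives the dynamics. Since (4) depends on time only through $t-s$, fixing all scenarios before time $t$ turns the remaining tables into a $(k-t)$-plan. Every realization of $(z(t),v(t))$ thus lies in the convex set $\mathcal Y_{k-t}$, and so does the mean. The last claim follows from (4). ∎

We call this sequence a *run* of the plan. A run is deterministic, since the distributions serve only as interpolation weights.

### 3.2 Distributed Certification Problem

Given a set $\mathcal K$ of horizons with maximum $N$ and a tolerance $\tau\ge0$, the DMPSC problem at state $x$ is
$$\begin{aligned}\min\quad&\sum_{i=1}^M\|u_{\mathcal L,i}-u_i\|\\\text{s.t.}\quad&(z^k,v^k)\text{ is a $k$-plan for each }k\in\mathcal K,\\&x\in\mathcal X,\qquad\Big\|x-\frac1{|\mathcal K|}\sum_{k\in\mathcal K}z^k(0)\Big\|\le\tau,\qquad u=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}v^k(0).\end{aligned}\tag{6}$$
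Every scalar constraint involves a single neighborhood. Let $\mathcal F$ be the set of feasible pairs $(x,u)$, let $\mathcal X_N$ be its projection onto the state, and let $\kappa(x,u_{\mathcal L})$ be an optimal input. The learning input passes unchanged exactly when $(x,u_{\mathcal L})\in\mathcal F$.

### 3.3 Staggered Horizons

**Design I** uses
$$\eta=\varepsilon/2,\qquad N=\lceil4a/\varepsilon\rceil,\qquad\mathcal K=\{1,\dots,N\},\qquad\tau=2/N.$$
Only one of the $N$ plans expires in each period. Replacing it moves the average by at most $\tau$, and the plans absorb this error as a disturbance. No terminal condition is needed.

**Lemma 3.** In Design I, every pair in $\mathcal F$ admits an $\ell$-hop controller that keeps (1) in $\mathcal F$ for all times. Moreover, $\mathcal P^\varepsilon_\ell\subseteq\mathcal F$.

*Proof.* The controller maintains $N$ runs with remaining lengths $1,\dots,N$. Denote their current pairs by $(z^k,v^k)\in\mathcal Y_k$. We keep the relations
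$$u=\frac1N\sum_kv^k,\qquad\|e\|\le\tau,\quad\text{where }e=x-\frac1N\sum_kz^k.\tag{7}$$
Initially they hold by (6).

Let $x^+=Ax+Bu+w$ be the next state, and put $\tilde w=w+Ae$. Since $\|Ae\|\le2a/N\le\eta$, (3) gives $(A_{\mathcal N_i},B_i,\tilde w_i)\in\operatorname{conv}\mathcal D_i$. Advance every run with these uncertainties. By Lemma 2, the new pairs satisfy
$$z^{k+}=Az^k+Bv^k+\tilde w,\qquad(z^{k+},v^{k+})\in\mathcal Y_{k-1}.$$
The mean of the $z^{k+}$ equals $x^+$, so $x^+\in\mathcal X$.

Now discard the expired run and start a fresh run of the stored $N$-plan. This replaces one of the $N$ averaged states by another point of $\mathbb B$, so the new error has norm at most $2/N$. Let $u^+$ be the mean of the inputs of the new family. Then (7) is restored and $(x^+,u^+)\in\mathcal F$.

We next check that $\ell$ rounds per period suffice. The true uncertainty need not be observed, because the argument applies to any admissible $(A,B,w)$ that explains the transition. In the first round of period $s$, neighbors exchange $x_j(s)$ and $e_j(s)$. At the start of period $s+1$, subsystem $j$ selects an admissible explanation of its own transition, forms $\tilde w_j(s)$, and chooses its interpolation weights. These weights are forwarded in every later round.

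The weights have travelled $\ell(t-s-1)$ hops by the start of period $t$, and $\ell(t-s)$ hops by its end. These are the distances in (4). Subsystem $i$ can therefore evaluate $e_i(t)$ at the start of period $t$ and $u_i(t)$ at its end, as required.

Finally, let $(x,u)\in\mathcal P^\varepsilon_\ell$. By (3), every scenario is admissible for the $\varepsilon$-perturbed system. By Lemma 1, the trajectories of a safe controller form a $k$-plan with root $(x,u)$ for each $k$. These plans are feasible in (6). ∎

### 3.4 Structured Terminal Feedback

A suitable linear feedback makes a logarithmic horizon sufficient.

**Assumption 3.1.** For some $\sigma\in(0,1]$, a known feedback $u_i=K_ix_{\mathcal N_i}$, written $u=Kx$, keeps the $\sigma$-perturbed system in $\mathcal X\times\mathcal U$ when started from $x(0)=0$.

In the setting of Muntwiler et al. (2020), this holds for some $\sigma>0$ whenever their tube and its image under the feedback lie in the interiors of $\mathcal X$ and $\mathcal U$. Indeed, the stable closed loop has a bounded response to the additional disturbance. Statements below that are uniform in $M$ require a common $\sigma$.

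Let $\Omega$ be the convex hull of the states reachable in Assumption 3.1. For every admissible $\Phi=A+BK$,
$$0\in\Omega\subseteq\mathcal X,\qquad K\Omega\subseteq\mathcal U,\qquad\Phi\Omega\oplus\mathcal W\oplus\sigma\mathbb B\subseteq\Omega.\tag{8}$$
This set is used only in the proofs.

**Design II** uses $\eta=\varepsilon\sigma/4$, $\tau=0$ and $\mathcal K=\{N\}$, where
$$N=N_1+T,\qquad N_1=\Big\lceil\frac3\sigma\ln\frac1\varepsilon\Big\rceil,\qquad T=\Big\lceil\frac1\sigma\ln\frac2{\sigma^2}\Big\rceil.$$
It adds to (6) the local linear constraints
$$v_i(t)=K_iz_{\mathcal N_i}(t),\qquad N_1\le t\le N.\tag{9}$$

**Lemma 4.** Under Assumption 3.1 and in Design II, every pair in $\mathcal F$ admits an $\ell$-hop controller that keeps (1) in $\mathcal F$ for all times. Moreover, $(1-\varepsilon)\mathcal P^0_\ell\subseteq\mathcal F$.

*Proof.* We first derive a decay rate. Let $\mathcal R$ be the closed convex hull of the states reachable from zero under $x^+=\Phi x+e$, with $e\in\mathbb B$ and arbitrary admissible matrices $\Phi$. Then $\mathbb B\subseteq\mathcal R$. Since $0\in\mathcal W$, Assumption 3.1 gives $\sigma\mathcal R\subseteq\mathbb B$. Hence
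$$\Phi\mathcal R\oplus\sigma\mathcal R\subseteq\Phi\mathcal R\oplus\mathbb B\subseteq\mathcal R.$$
Comparing support functions gives $\Phi\mathcal R\subseteq(1-\sigma)\mathcal R$. Any product of $k\ge T$ closed-loop matrices therefore has norm at most $(1-\sigma)^k/\sigma\le\sigma/2$.

Take a feasible plan and extend it indefinitely by the dynamics and $v=Kz$. The extension respects (4). For $t>N$, the state $z(t)$ is the sum of the free response from $z(N_1)\in\mathbb B$ and the response from zero to disturbances in $\mathcal W\oplus(\sigma/2)\mathbb B$. The free response has norm at most $\sigma/2$ and can be added to the last disturbance. Thus $z(t)\in\Omega$, and the extension satisfies all constraints by (8).

After the first $t$ scenario vectors are fixed, the next $N$ steps again form a plan satisfying (9). Since $\mathcal F$ is convex, the argument of Lemma 2 shows that every run of the extended plan stays in $\mathcal F$. The protocol of Lemma 3, with a single run and $e=0$, implements it as an $\ell$-hop controller.

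Now let $(x,u)\in\mathcal P^0_\ell$. For each $\hat w_i\in\hat{\mathcal W}_i$, fix a decomposition $\hat w_i=w_i+e_i$ with $w_i\in\mathcal W_i$ and $\|e_i\|\le\varepsilon\sigma/2$. Given a scenario sequence, let $(\xi(t),\mu(t))$ be the trajectory from $(x,u)$ of a safe $\ell$-hop controller, under the matrices of the scenarios and the disturbances $w(t)$. Set
$$\beta_0=\varepsilon,\qquad\beta_{t+1}=\min\{1,(1+\sigma/2)\beta_t\}.$$
Starting from $\zeta(0)=0$, define
$$\begin{aligned}\zeta(t+1)&=\Phi(t)\zeta(t)+\beta_tw(t)+e(t)+(\beta_{t+1}-\beta_t)\xi(t+1),\\z(t)&=(1-\beta_t)\xi(t)+\zeta(t),\\v(t)&=(1-\beta_t)\mu(t)+K\zeta(t).\end{aligned}\tag{10}$$
Substitution gives $z(t+1)=A(t)z(t)+B(t)v(t)+\hat w(t)$. By Lemma 1 and induction, these tables respect (4).

The last two terms in the first line of (10) each have norm at most $\beta_t\sigma/2$. By (8) and induction, $\zeta(t)\in\beta_t\Omega$. Hence $(z(t),v(t))$ is a convex combination of points of $\mathcal X\times\mathcal U$. Finally, $\ln(1+\sigma/2)\ge\sigma/3$ implies $\beta_t=1$ for $t\ge N_1$, which gives (9). The root of this plan is $(1-\varepsilon)(x,u)$. ∎

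### 3.5 Safety and Maximality Guarantee

**Theorem 5.** Consider a network (1) from a bounded class, an integer $\ell\ge1$ and $0<\varepsilon\le1/2$. Use Design I, or use Design II if Assumption 3.1 holds.

(a) *Safety.* The set $\mathcal X_N$ is a safe set with backup law $\kappa$. It is robustly positively invariant under $\kappa$, and under every other choice of feasible inputs in (6).

(b) *Near-maximality.* The certified pairs satisfy
$$\mathcal P^\varepsilon_\ell\subseteq\mathcal F\subseteq\mathcal P^0_\ell\quad\text{(Design I)},\qquad(1-\varepsilon)\mathcal P^0_\ell\subseteq\mathcal F\subseteq\mathcal P^0_\ell\quad\text{(Design II)}.$$

(c) *Local size.* Each subsystem has $\exp\big(O(N\,b(\ell N)\log(1/\eta))\big)$ variables and linear constraints, which couple it only to its neighbors. For fixed $\ell$ and $\sigma$, this gives the following bounds, independently of $M$.

| | Horizon $N$ | Any bounded-degree graph | Growth $b(r)=O(r^d)$ |
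|---|---|---|---|
| Design I | $O(1/\varepsilon)$ | $\exp\exp O(1/\varepsilon)$ | $\exp O(\varepsilon^{-d-1}\log(1/\varepsilon))$ |
| Design II | $O(\log(1/\varepsilon))$ | $\exp(\varepsilon^{-O(1)})$ | $\exp O(\log^{d+2}(1/\varepsilon))$ |

*Proof.* For $x\in\mathcal X_N$, the feasible set of (6) is nonempty and compact, so $\kappa$ exists. By Lemmas 3 and 4, every successor of a pair in $\mathcal F$ lies in $\mathcal X_N$. Since $\mathcal F\subseteq\mathcal X\times\mathcal U$, this proves (a). The same lemmas give all inclusions in (b).

For (c), note that $|\mathcal D_j|\le\eta^{-O(1)}$. Subsystem $i$ has $O(N^2)$ tables and families of constraints. Each involves only scenarios $\delta_j(s)$ with $s<N$ and $\operatorname{dist}(i,j)\le\ell N$. Each therefore has at most $(\max_j|\mathcal D_j|)^{Nb(\ell N)}$ instances. The table follows by inserting $N$ and $\eta$, using $b(r)\le\exp O(r)$ for bounded degrees. ∎

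**Remark 3.1.** Every pair certified by Muntwiler et al. (2020) lies in $\mathcal P^0_1$, because their backup adds neighbor feedback to a precomputed nominal trajectory. Under Assumption 3.1, Design II thus certifies $1-\varepsilon$ times each such pair, simultaneously for all choices of their feedback, tube, terminal set and horizon.

**Remark 3.2.** Suppose the learning controller is itself an $\ell$-hop controller that keeps the $\varepsilon$-perturbed system safe. Fixing its history shows that every pair it visits lies in $\mathcal P^\varepsilon_\ell$. Design I therefore never modifies its inputs. In both designs, the network can also stop optimizing at any common time. The last feasible tables then keep it safe forever with $\ell$ rounds per sample.

## 4. LIMITS OF CERTIFICATE DESIGN

Every safe set lies in $\mathcal S^0_\infty$. A scheme that is safe and achieves a left-hand inclusion in Theorem 5(b) therefore solves one of the following problems by a membership test. The input consists of a network, $\varepsilon$ and $x$, all with rational data.

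- **Problem $\mathrm I_\ell$:** distinguish $x\in\mathcal S^\varepsilon_\ell$ from $x\notin\mathcal S^0_\infty$.
- **Problem $\mathrm{II}_\ell$:** given also a feedback satisfying Assumption 3.1, distinguish $x\in\mathcal S^0_\ell$ from $(1-\varepsilon)x\notin\mathcal S^0_\infty$.

An algorithm has *cost* $f(\varepsilon)$ if its total running time, including offline work, is at most $f(\varepsilon)$ times a polynomial in the input length. For ellipsoidal or polytopic $\mathcal W_i$ and fixed finite $\ell$, linear programming achieves the costs tabulated in Theorem 5(c).

The exponential time hypothesis (ETH) asserts that 3-SAT with $n$ variables needs time $2^{\Omega(n)}$ (Impagliazzo et al., 2001).

**Proposition 4.1.** There are a bounded class of networks with known matrices and constants $\sigma,c>0$ with the following properties.

(i) Under ETH, $\mathrm I_1$ has no algorithm of cost $\exp\exp(c/\varepsilon)$, and $\mathrm{II}_1$ has none of cost $\exp(\varepsilon^{-c})$.

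(ii) Let $d\ge2$ and $0<\nu<d-1$. Under ETH, on graphs with $b(r)=O(r^d)$, Problem $\mathrm{II}_1$ has no algorithm of cost $\exp(\log^\nu(1/\varepsilon))$, and $\mathrm{II}_\infty$ has none of cost $\exp(\varepsilon^{-\nu})$.

(iii) For some fixed $\varepsilon>0$, Problem $\mathrm{II}_\infty$ has no polynomial-time algorithm unless P = NP.

*Proof.* We use the following consequence of Dinur (2007); see also Manurangsi (2022, Theorem 18). There is a rational $\gamma\in(0,1/2]$ for which the following task is NP-hard. Given a 3-CNF formula with $q$ clauses and a fixed bound on the occurrences of each variable, decide whether it is satisfiable or every assignment violates at least $\gamma q$ clauses. Under ETH, this task cannot be solved in time $\exp O(q^{c'})$ for any $c'<1$.

*Step 1: a circuit.* Join each variable to its clauses. Make the clauses the leaves of a tree with $O(q)$ nodes, at most two children per node, and all leaves at depth $\lceil\log_2q\rceil$. Insert $L\ge1$ relay nodes into every edge. Each path from a variable to the root then has the same number $H=O(L\log q)$ of non-variable nodes.

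Each such node carries a function $f$ of its incoming values. It is the identity at a relay, the maximum at a clause, and the mean weighted by leaf counts at an inner tree node. Values leaving a variable receive the sign of the literal. Every $f$ is convex, nondecreasing and 1-Lipschitz, with $f(0)=0$.

For variable values in $[-1,1]$, the root computes the mean of the clause values. This mean is convex, so it is maximized at a vertex. Its maximum is $1$ in the satisfiable case and at most $1-2\gamma$ otherwise.

*Step 2: the network.* Each node becomes a subsystem. A variable has a state $p^+=w$ with $|w|\le1$. Every other node has a state $g^+=u$ and one register per incoming edge. The register copies the predecessor's $g$, or its signed $p$, with a delay of one step. Writing $y$ for the registers of a node, we impose
$$g\ge f(y)-\lambda\ \text{ at each non-variable node},\qquad g\le1-\gamma+\lambda\ \text{ at the root}.\tag{11}$$
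The slack $\lambda$ is specified below. All states and inputs are bounded by $2$ in absolute value. Halving all variables restores the normalization of Section 2 and halves additive margins.

The *evaluating controller* applies $f$ to the values that the registers are about to copy. It is a 1-hop controller. Without perturbations and from zero initial values, it makes each $g$ equal to its circuit value with the appropriate delay.

Suppose the formula is satisfiable, and hold $w$ at a satisfying assignment. If all slacks are at most $\bar\lambda\ge0$ up to time $t^*=H+1$, then (11) and induction along the circuit force $g\ge1-H\bar\lambda$ at the root at time $t^*$. No controller is safe if
$$(H+1)\bar\lambda<\gamma.\tag{12}$$

*Step 3: Problem $\mathrm I_1$.* Take $L=1$, $\varepsilon=\gamma/(3H+3)$, $\lambda=2\varepsilon$ and $x=0$. Then (12) holds, so a satisfiable formula gives $x\notin\mathcal S^0_\infty$.

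In the $\varepsilon$-perturbed system, the evaluating controller satisfies the first constraint in (11), since $g$ and $y$ each differ from their predictions by at most $\varepsilon$. All states remain within $(H+1)\varepsilon\le\gamma$ of their unperturbed values. An unsatisfiable instance therefore gives $x\in\mathcal S^\varepsilon_1$. Since $1/\varepsilon=O(\log q)$, cost $\exp\exp(c/\varepsilon)$ contradicts ETH for small $c$.

*Step 4: Problem $\mathrm{II}_1$.* Give each non-variable node a further state
$$\alpha^+=2\alpha+u',\qquad|u'|\le1,$$
and use the slack $\lambda=2(1-\alpha)$. Under $u=0$ and $u'=-2\alpha$, the $\sigma$-perturbed trajectories from zero satisfy $|\alpha|,|g|\le\sigma$ and $|p|,\|y\|\le1+2\sigma$. Assumption 3.1 thus holds with $\sigma=1/5$ before rescaling.

Let $x$ have all $\alpha=1$ and all other entries zero. For an unsatisfiable instance, the evaluating controller with $u'=-1$ shows that $x\in\mathcal S^0_1$. From $(1-\varepsilon)x$, every admissible input sequence gives $1-\alpha(t)\le2^t\varepsilon$. Hence (12) holds for
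$$\varepsilon=\frac{\gamma}{(H+2)\,2^{t^*+1}},\tag{13}$$
and a satisfiable formula gives $(1-\varepsilon)x\notin\mathcal S^0_\infty$. With $L=1$ we have $1/\varepsilon=q^{O(1)}$, which completes (i).

*Step 5: polynomial growth.* Take $L=\lceil q^{1/(d-1)}\rceil$ in Step 4. A ball of radius $1\le r\le L/2$ contains at most one original node and has $O(r)$ vertices. A larger ball has at most $O(qL)=O(r^d)$ vertices. By (13),
$$\log(1/\varepsilon)=O(q^{1/(d-1)}\log q).$$
This proves the first claim of (ii).

For the second, keep only the registers that read variables. In all other constraints (11), use the predecessors' current states $g$ directly. A centralized controller can evaluate the entire circuit in one period, so unsatisfiable instances give $x\in\mathcal S^0_\infty$. Assumption 3.1 still holds, and the argument for satisfiable formulas now applies with $t^*=2$. Thus (13) gives $1/\varepsilon=O(q^{1/(d-1)}\log q)$, which proves the claim.

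*Step 6: fixed accuracy.* Take the network of Step 4 with $L=1$ and delete the tree above the clauses. Connect the clauses by a bounded-degree multigraph in which every set of $k\le q/2$ clauses has at least $k$ outgoing edges. Such expanders can be constructed in polynomial time (see Dinur, 2007).

Orient each new edge and give it a flow state $\phi^+=u_\phi$, stored at one endpoint, with $|\phi|,|u_\phi|\le2$. Replace the root constraint by
$$g_C-(\text{net outflow at }C)\le1-\gamma+\lambda_C\qquad\text{for every clause }C.\tag{14}$$
With $u_\phi=0$, Assumption 3.1 holds for a smaller constant $\sigma$.

Averaging (14) cancels the flows. A satisfiable formula is therefore unsafe from $(1-\varepsilon)x$ as before, now with $H=2$ and $t^*=3$. By (13), $\varepsilon$ is a constant.

For an unsatisfiable instance, use the controller of Step 4, and let $\bar g\le1-2\gamma$ be the mean of the next clause values. Over any set of $k$ clauses, the numbers $g_C-\bar g$ have a sum of absolute value at most $2\min\{k,q-k\}$. This does not exceed the capacity of the cut. By the max-flow min-cut theorem, a centralized controller can choose admissible flows with net outflows $g_C-\bar g$. Then (14) holds and $x\in\mathcal S^0_\infty$, proving (iii). ∎

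**Remark 4.1.** On graphs of polynomial growth, Theorem 5 and part (ii) separate the two benchmarks under ETH and Assumption 3.1. Distributed controllers can be matched at quasi-polynomial cost, while centralized ones require exponential cost. We do not determine the best exponent of $\log(1/\varepsilon)$, which lies between $d-1$ and $d+2$.

## 5. ANALYTICAL EXAMPLES

The first example compares the scheme with an ellipsoidal tube. Consider the chain
$$x_i^+=\tfrac14(x_{i-1}+x_{i+1})+u_i+w_i,\qquad|x_i|,|u_i|\le1,\quad|w_i|\le\tfrac14,$$
where missing neighbors count as zero. The input $u=0$ leaves $\mathcal X$ invariant, and Assumption 3.1 holds with $K=0$ and $\sigma=1/4$. Design II gives $\mathcal X_N\supseteq(1-\varepsilon)\mathcal X$ for every $M$.

An invariant tube $\{e:e^\top Pe\le1\}$ must contain $\mathcal W$. Averaging over the vertices of $\mathcal W$ gives $\operatorname{tr}P\le16$. A nonempty tightened state set requires $P\succ0$ and $(P^{-1})_{ii}\le1$, hence $P_{ii}\ge1$. The safe set of Muntwiler et al. (2020) is therefore empty for $M\ge17$, whatever the feedback.

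The second example shows that optimizing affine feedback is not enough. Take one subsystem with states $p,y,g\in\mathbb R^2$ and dynamics $p^+=w$, $y^+=p$, $g^+=u$, where $w$ lies in the Euclidean unit disc. Bound all states and inputs by $2$, and require
$$g_1\ge|y_1+y_2|-\tfrac1{10},\qquad g_2\ge|y_1-y_2|-\tfrac1{10},\qquad g_1+g_2\le\tfrac52.$$
Under perturbations of size $\varepsilon=1/30$, the law $u=(|p_1+p_2|,|p_1-p_2|)$ is safe from the origin. It gives $g_{1,2}\ge|y_1\pm y_2|-3\varepsilon$ and $g_1+g_2\le2+4\varepsilon$. After rescaling, Design I thus has a nonempty safe set.

Suppose instead that $g(2)$ is affine in $w(0)$. Averaging over $w(0)=\pm(1,1)/\sqrt2$ gives $g_1(2)\ge\sqrt2-1/10$ at $w(0)=0$. The same bound holds for $g_2(2)$, and the sum exceeds $5/2$. Every scheme that certifies an infinite-horizon backup law affine in the disturbances therefore has an empty safe set, even if it is centralized.

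## 6. CONCLUSION

For uncertain linear networks with bounded degrees and local data, we obtained an invariant safe set that matches all controllers with $\ell\ge1$ communication rounds per sample, up to an arbitrary margin. Its description has a size linear in the number of subsystems and needs no terminal ingredients. A linear feedback with a fixed safety margin reduces the horizon to $O(\log(1/\varepsilon))$. Unless P = NP, the guarantee cannot be extended in polynomial time to centralized competitors on all such networks.

## REFERENCES

Amo Alonso, C., Li, J.S., Matni, N., and Anderson, J. (2022). Distributed and localized model predictive control. Part II: Theoretical guarantees. arXiv:2203.00780.

Bamieh, B. and Voulgaris, P.G. (2005). A convex characterization of distributed control problems in spatially invariant systems with communication constraints. *Systems & Control Letters*, 54(6).

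Conte, C., Zeilinger, M.N., Morari, M., and Jones, C.N. (2013). Robust distributed model predictive control of linear systems. *European Control Conference*.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54(3).

Fiacchini, M. and Alamir, M. (2017). Computing control invariant sets is easy. arXiv:1708.04797.

Ho, Y.C. and Chu, K.C. (1972). Team decision theory and information structures in optimal control problems, Part I. *IEEE Transactions on Automatic Control*, 17(1).

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Larsen, R.B., Carron, A., and Zeilinger, M.N. (2017). Safe learning for distributed systems with bounded uncertainties. *IFAC-PapersOnLine*, 50(1).

Leeman, A.P., Köhler, J., Bennani, S., and Zeilinger, M.N. (2023). Predictive safety filter using system level synthesis. *Learning for Dynamics and Control*.

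Liu, Z. and Ozay, N. (2022). On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726.

Manurangsi, P. (2022). Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. arXiv:2211.01443.

Muntwiler, S., Wabersich, K.P., Carron, A., and Zeilinger, M.N. (2020). Distributed model predictive safety certification for learning-based control. *IFAC-PapersOnLine*, 53(2), 5258–5265.

Ohnemus, J., Didier, A., Aboudonia, A., Carron, A., and Zeilinger, M.N. (2026). Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems. arXiv:2603.29560.

Rungger, M. and Tabuada, P. (2017). Computing robust controlled invariant sets of linear systems. *IEEE Transactions on Automatic Control*, 62(7), 3665–3670.

Sadraddini, S. and Belta, C. (2017). Distributed robust set-invariance for interconnected linear systems. arXiv:1709.10036.

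Scokaert, P.O.M. and Mayne, D.Q. (1998). Min-max feedback model predictive control for constrained linear systems. *IEEE Transactions on Automatic Control*, 43(8).

Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.

Wabersich, K.P. and Zeilinger, M.N. (2018). Linear model predictive safety certification for learning-based control. *IEEE Conference on Decision and Control*.
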